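\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mid}{Mid}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\title{\bf Exact convex relaxations for max-plus pruning\\ on the special unitary group}
\author{Claude}
\date{Autonomous unpublished manuscript}

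\begin{document}
\maketitle

\begin{abstract}
In the max-plus approach to quantum gate synthesis, the value function is an infimum of affine functions on the special unitary group $SU(n)$. To decide which of them can be discarded, one solves a non-convex max-min problem on this group. Gaubert, Qu and Sridharan proved that the problem has an exact convex relaxation once the constraint on the determinant is dropped. Dropping it changes the optimal value, so their relaxation yields only an upper bound.

We keep the constraint. For $n\geq3$ and an arbitrary closed set of admissible determinants, we give a necessary and sufficient condition for the convex hull relaxation to be exact. The theorem on the unitary group is the case in which this condition is void. For gate synthesis on $SU(n)$, the relaxation is exact for every number of basis functions if and only if $n\leq 4$. For two qubits it is a semidefinite program with one matrix inequality of size $33$. We also compute, for every $n$, the worst-case error caused by dropping the determinant. It tends to $\pi$, and no convex enlargement of $SU(n)$ has a smaller limit. When the number of qubits is unbounded, the exact problem is NP-hard.
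\end{abstract}

\section{INTRODUCTION}

Dynamic programming turns a deterministic optimal control problem into a Hamilton--Jacobi equation, whose solution on a grid has a cost exponential in the dimension of the state. Max-plus methods~\cite{FM}, and in particular the curse-of-dimensionality-free method of McEneaney~\cite{McE}, work without a grid. They store the value function as an infimum of basis functions and propagate each of these in closed form. The list of basis functions grows geometrically, so it has to be pruned. The usual criterion is the \emph{importance metric}, that is, the largest amount by which a basis function lies below all the others~\cite{MDG,GMQ}.

Sridharan, Gu, James and McEneaney~\cite{SGJM} applied this method to quantum gate synthesis. There the state space is $SU(n)$ and the basis functions are affine, with unitary linear parts. To compute the importance metric, Gaubert, Qu and Sridharan~\cite{GQS} enlarge the state space twice: from $SU(n)$ to the unitary group $U(n)$, and from $U(n)$ to its convex hull. Their main theorem states that the second step loses nothing. The first step is not analysed there. It does lose something, even on $SU(4)$, where their experiments take place: it can hide the fact that a basis function is redundant (Example~\ref{ex-4}).

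Several results on the hidden convexity of matrix groups have appeared since. Saunderson, Parrilo and Willsky~\cite{SPW} described the convex hull of $SO(n)$ by linear matrix inequalities. Ramachandran, Shu and Wang~\cite{RSW} showed that the planar linear images of $SO(n)$, $n\geq3$, are convex, as is its projection on the strictly upper triangular entries. Song and Xia~\cite{SX} obtained exact relaxations of linear programs on Stiefel manifolds with few constraints. Chandrasekaran, Duff, Rodriguez and Shu~\cite{CDRS} derived hidden convexity from the existence of a continuous selection of maximizers of the Lagrangian. These results do not settle the pruning problem on $SU(n)$, where the constraints are arbitrarily many and the Lagrangian can have several maximizers. We know of no extension of the theorem of~\cite{GQS} that retains the determinant.

In this paper we determine when such an extension holds. We let the determinant of the state range over any closed subset $J$ of the unit circle. The convex hull relaxation turns out to be exact precisely when an explicit arc, which depends on $n$ and on the determinants of the data, avoids the midpoints of the arcs complementary to $J$ (Theorem~\ref{th-main}). If $J$ is the whole circle there are no midpoints, and we recover the theorem of~\cite{GQS}. For gate synthesis on $SU(n)$ the condition reads $n\leq4$ (Corollary~\ref{co-su}). We then show that the convex hull of $SU(4)$ coincides with its first moment relaxation (Theorem~\ref{th-sdp}). Hence the true importance metric for two qubits, and a state attaining it, can be computed by semidefinite programming. In higher dimensions we find the sharp error of the relaxation used in~\cite{GQS} (Theorem~\ref{th-gap}), and we prove that the exact problem is NP-hard (Theorem~\ref{th-np}).

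Some of our tools have a history. That unique maximizers of the Lagrangian give exactness is a standard principle, developed in~\cite{CDRS}, and a perturbation of the objective is already used in~\cite{GQS}. Our task is to decide when uniqueness holds. For this we need facts about the diagonal of a unitary matrix and about trace maximization with prescribed determinant. For earlier work on these subjects see~\cite{Horn,TW,MT}; we prove what we use, and claim no novelty for Lemmas~\ref{l-triangle}, \ref{l-det} and~\ref{l-max}. The angle $a(H)$ of Section~\ref{sec-conv} is a form of the special Lagrangian phase, and the bound $(n-2)\pi/2$ responsible for the threshold $n=4$ is the critical phase of~\cite{Yuan}. Our counterexamples on $SU(n)$ reflect the known fact that its traces fill a hypocycloid~\cite{Kaiser}.

Section~\ref{sec-pb} sets up the problem, and Section~\ref{sec-gate} specializes it to gate synthesis. The exactness criterion is proved in Section~\ref{sec-conv} and the semidefinite representation in Section~\ref{sec-sdp}. Section~\ref{sec-high} treats higher dimensions, and Section~\ref{sec-ex} works out two examples.

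Throughout, $M_n(\C)$ carries the real inner product $\ip{X}{Y}=\Real\tr(X^*Y)$, with norm $\|\cdot\|$. We write $\|X\|_1=\max_{R\in U(n)}\ip{R}{X}$ for the trace norm, $I$ or $I_n$ for the identity, and $\succeq$ for the semidefinite order. The unit ball of the spectral norm is $B(n)=\conv U(n)$. The unit circle is $\T$, and for $J\subset\T$ we put
\[
U_J(n):=\{X\in U(n):\det X\in J\}.
\]

\section{PRUNING UNDER A DETERMINANT CONSTRAINT}\label{sec-pb}

\subsection{Problem class}
Let $J\subset\T$ be closed and nonempty, and take $U_J(n)$ as the state space. The \emph{data} are basis functions $\omega_k=\ip{P_k}{\cdot}+c_k$, $0\leq k\leq m$, where $m\geq1$, $P_k\in U(n)$ and $c_k\in\R$. Put
\[
\phi(X):=\min_{1\leq k\leq m}\ \ip{P_k-P_0}{X}+c_k-c_0 .
\]
We compare three numbers:
\begin{equation}\label{e-three}
\delta:=\max_{U_J(n)}\phi\quad\leq\quad\hat\delta:=\max_{\conv U_J(n)}\phi\quad\leq\quad\bar\delta:=\max_{B(n)}\phi .
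\end{equation}
The first is the importance metric of $\omega_0$. When it is negative, deleting $\omega_0$ does not change $\min_k\omega_k$ on the state space. We call the second problem \emph{the relaxation}, and say that it is \emph{exact} if $\delta=\hat\delta$, that is, if it has an optimal solution in $U_J(n)$. The third problem is the one solved in~\cite{GQS}, whose main theorem is the equality $\bar\delta=\max_{U(n)}\phi$.

\subsection{The phase condition}
Let $\zeta\in\T$ and let $D\subset\T$ be nonempty. The data are \emph{of type} $(\zeta,D)$ if
\[
\det(-P_0)=\zeta,\qquad \det(P_0^*P_k)\in D\quad(1\leq k\leq m).
\]
The choice $D=\T$ places no restriction on $P_1,\dots,P_m$, while $D=\{1\}$ means that all the $P_k$ have the same determinant. Define two numbers in $[0,2\pi]$ and an open interval by
\[
d_\pm:=\inf\{\psi>0:e^{\pm\ii\psi}\in D\},\qquad
\Theta_n(D):=\Big(\frac{d_+-n\pi}{2},\ \frac{n\pi-d_-}{2}\Big).
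\]
The components of $\T\setminus J$ are open arcs, and $\Mid(J)$ denotes the set of their midpoints. Thus $\Mid(\T)=\emptyset$ and $\Mid(\{1\})=\{-1\}$. Exactness will be governed by the condition
\begin{equation}\label{e-phase}
\zeta e^{\ii\theta}\notin\Mid(J)\qquad\text{for all }\theta\in\Theta_n(D).
\end{equation}

\subsection{Normalization}
The isometry $X\mapsto-P_0^*X$ replaces $P_0$ by $-I$, $\zeta$ by $1$ and $J$ by $\bar\zeta J$. It does not affect $D$, the numbers~\eqref{e-three} or condition~\eqref{e-phase}. After this change of variables,
\begin{equation}\label{e-norm}
\phi(X)=\min_{1\leq k\leq m}\ \ip{I-R_k}{X}+b_k ,
\end{equation}
where $R_k=P_0^*P_k\in U_D(n)$ and $b_k=c_k-c_0$. We refer to~\eqref{e-norm} as the \emph{normalized form}.

\section{APPLICATION TO QUANTUM GATE SYNTHESIS}\label{sec-gate}

In gate synthesis $J=\{1\}$. A time step with constant control sends $X$ to $WX$ for some $W\in SU(n)$, at a cost independent of $X$. It therefore transforms a linear part $P$ into $W^*P$, which has the same determinant. Take as terminal cost $\frac12\|X-Q\|^2=n-\ip{Q}{X}$, where $Q\in SU(n)$ is the target. Then all the basis functions generated by the method satisfy
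\begin{equation}\label{e-gate}
-P_k\in SU(n),\qquad 0\leq k\leq m .
\end{equation}
In other words, the data are of type $(1,\{1\})$. For even $n$, condition~\eqref{e-gate} simply says that $P_k\in SU(n)$.

For two qubits we shall use the following semidefinite program. Let $\Lambda(X)$ be the $6\times6$ matrix of the $2\times2$ minors of $X\in M_4(\C)$, indexed by the pairs $12,13,14,23,24,34$. Let $S$ be the antidiagonal matrix with entries $1,-1,1,1,-1,1$, so that $S^2=I$. The map $\Lambda$ is multiplicative, and Laplace's expansion gives $\Lambda(X)^TS\Lambda(X)=(\det X)S$. For $X\in SU(4)$ the matrix $\Lambda(X)$ is unitary, and so $X$ satisfies the quadratic equations
\begin{equation}\label{e-quad}
XX^*=I,\qquad \Lambda(X)=S\,\overline{\Lambda(X)}\,S .
\end{equation}

We apply to~\eqref{e-quad} the relaxation of Shor, which is the first level of the hierarchy of Lasserre~\cite{Las}. Let $x\in\R^{32}$ list the real and imaginary parts of the entries of $X$. Consider real linear forms $L$ on the polynomials of degree at most two in $x$, extended complex-linearly and applied to matrices entry by entry, such that
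\begin{equation}\label{e-sdp}
L(1)=1,\qquad L\begin{pmatrix}1&x^T\\x&xx^T\end{pmatrix}\succeq0,\qquad L(XX^*)=I,\qquad L(\Lambda(X))=S\,\overline{L(\Lambda(X))}\,S .
\end{equation}
These are linear equations on one real positive semidefinite matrix of size $33$. Let $\cK$ be the set of the matrices $L(X)$ so obtained. The program is
\begin{equation}\label{e-prog}
\begin{array}{ll}
\text{maximize}&\lambda\\
\text{subject to}&Z\in\cK,\qquad\lambda\leq\omega_k(Z)-\omega_0(Z)\quad(1\leq k\leq m).
\end{array}
\end{equation}
The set $\cK$ is convex and does not depend on $m$, so the bundle algorithm of~\cite{GQS} can be run on~\eqref{e-prog}. We shall see that under~\eqref{e-gate} its value is $\delta$ itself.

\section{CONVEXIFICATION UNDER A DETERMINANT CONSTRAINT}\label{sec-conv}

The goal of this section is Theorem~\ref{th-main}. We locate the determinant of the gradient of the Lagrangian (Lemma~\ref{l-phase}), and then relate this determinant to the uniqueness of the maximizer (Proposition~\ref{p-unique}). Both steps rest on the inequality of Lemma~\ref{l-det}.

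For $0<\alpha<\pi$ and complex numbers $z,z_1,z_2,w$, let
\[
F_\alpha(z):=(1-\Real z)\cot\alpha-\Imag z=\frac{\cos\alpha-\Real(e^{-\ii\alpha}z)}{\sin\alpha},
\qquad
E(z_1,z_2,w):=\begin{pmatrix}1&z_1&w\\\bar z_1&1&z_2\\\bar w&\bar z_2&1\end{pmatrix}.
\]
The first lemma is a version of the cotangent inequality between the Dirichlet energy and the area of a triangle; compare~\cite{PP}.

\begin{lemma}\label{l-triangle}
Let $\alpha,\beta>0$ with $\alpha+\beta<\pi$. If $E(z_1,z_2,w)\succeq0$, then $F_\alpha(z_1)+F_\beta(z_2)\geq F_{\alpha+\beta}(w)$.
\end{lemma}
\begin{proof}
For the row vector $\xi=(e^{-\ii\alpha}\sin\beta,\,-\sin(\alpha+\beta),\,e^{\ii\beta}\sin\alpha)$ we have
\[
\xi E(z_1,z_2,w)\xi^*=2\sin\alpha\sin\beta\sin(\alpha+\beta)\,\big(F_\alpha(z_1)+F_\beta(z_2)-F_{\alpha+\beta}(w)\big).
\]
Indeed, both sides are real affine functions with linear part $2\Real(\xi_1\bar\xi_2z_1+\xi_2\bar\xi_3z_2+\xi_1\bar\xi_3w)$. Both vanish at $z_1=z_2=w=1$, because $\xi_1+\xi_2+\xi_3=0$.
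\end{proof}

Write the eigenvalues of a Hermitian matrix $H$ as $\cot\alpha_1,\dots,\cot\alpha_n$ with $0<\alpha_j<\pi$, and set
\[
a(H):=\alpha_1+\dots+\alpha_n .
\]
The $\alpha_j$ are the arguments of the eigenvalues of $H+\ii I$. Note that $a(-H)=n\pi-a(H)$, and that $a(H+sI)$ is continuous and strictly decreasing in $s\in\R$.

\begin{lemma}\label{l-det}
Let $R\in U(n)$, with $\det R=e^{\ii\psi}$ and $0<\psi\leq2\pi$. If $H$ is Hermitian and $a(H)\leq\psi/2$, then
\[
\ip{H+\ii I}{I-R}\geq0 .
\]
\end{lemma}
\begin{proof}
Replacing $H$ by $H+sI$ and letting $s\downarrow0$, we may assume that $\alpha:=a(H)<\psi/2$. After a unitary conjugation we may also assume that $H=\diag(\cot\alpha_j)$. Then
\begin{equation}\label{e-sumF}
\ip{H+\ii I}{I-R}=\sum_{j=1}^nF_{\alpha_j}(R_{jj}).
\end{equation}
Let $\Delta_r$ be the leading principal minor of $R$ of order $r$. For $1\leq r<n$, expansion along the last row gives
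\[
\Delta_{r+1}=\Delta_rR_{r+1,r+1}+\sum_{j=1}^rC_jR_{r+1,j}.
\]
Up to sign, $\Delta_r,C_1,\dots,C_r$ are maximal minors of the first $r$ rows of $R$, taken on distinct sets of columns. These rows are orthonormal, so $|\Delta_r|^2+\sum_j|C_j|^2\leq1$ by the Cauchy--Binet formula. Put
\[
G=\begin{pmatrix}\Delta_r&C_1&\cdots&C_r\\1&0&\cdots&0\\\bar R_{r+1,r+1}&\bar R_{r+1,1}&\cdots&\bar R_{r+1,r}\end{pmatrix}.
\]
The matrix $GG^*$ agrees with $E(\Delta_r,R_{r+1,r+1},\Delta_{r+1})$ off the diagonal, and its diagonal entries are at most $1$. Hence $E(\Delta_r,R_{r+1,r+1},\Delta_{r+1})\succeq0$. Since $\alpha<\pi$, we can apply Lemma~\ref{l-triangle} for $r=1,\dots,n-1$ in turn, and obtain
\[
\sum_jF_{\alpha_j}(R_{jj})\geq F_\alpha(e^{\ii\psi})=\frac{2\sin(\psi/2)\sin(\psi/2-\alpha)}{\sin\alpha}\geq0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{l-phase}
Let $n\geq3$, $R_1,\dots,R_m\in U_D(n)$, $\lambda_1,\dots,\lambda_m\geq0$ and $\epsilon>0$. Then
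\[
Y:=\epsilon I+\sum_{k=1}^m\lambda_k(I-R_k)
\]
is invertible, and $\det Y=|\det Y|e^{\ii\theta}$ for some $\theta\in\Theta_n(D)$.
\end{lemma}
\begin{proof}
Write $Y=A-\ii C$ with $A,C$ Hermitian. Then $A\succeq\epsilon I$. Let $H=A^{-1/2}CA^{-1/2}$ have eigenvalues $\cot\alpha_j$. We have $Y=A^{1/2}(I-\ii H)A^{1/2}$ and $1-\ii\cot\alpha_j=e^{\ii(\alpha_j-\pi/2)}/\sin\alpha_j$. So $Y$ is invertible, and
\[
\theta:=a(H)-n\pi/2
\]
is an argument of $\det Y$. Moreover,
\begin{equation}\label{e-orth}
\ip{H+\ii I}{Y}=\tr(HA)-\tr C=0 .
\end{equation}

Suppose that $a(H)\leq d_+/2$. Each $\det R_k$ equals $e^{\ii\psi_k}$ with $\psi_k\in(0,2\pi]$ and $\psi_k\geq d_+$. Lemma~\ref{l-det} and~\eqref{e-orth} then give $\epsilon\tr H\leq0$. On the other hand, $a(H)\leq\pi$ and $n\geq3$ imply $\alpha_j+\alpha_l<\pi$, and hence $\cot\alpha_j+\cot\alpha_l>0$, whenever $j\neq l$. Summing over the pairs yields $\tr H>0$, a contradiction. Thus $a(H)>d_+/2$.

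The same argument, applied to $Y^*$ and the $R_k^*$, gives $n\pi-a(H)=a(-H)>d_-/2$. Together the two inequalities say that $\theta\in\Theta_n(D)$.
\end{proof}

In the next two statements $Y\in M_n(\C)$ is invertible, $\eta:=\det Y/|\det Y|$, and $\rho\in[0,\pi]$ is the angular distance from $\eta$ to $J$.

\begin{lemma}\label{l-max}
Let $V$ maximize $\ip{Y}{\cdot}$ over $U_J(n)$, and let $M=V^*Y$. Then $M-\ii tI$ is Hermitian for some $t\in\R$. The arguments $\alpha_j\in(-\pi,\pi]$ of the eigenvalues of $M$ satisfy $\sum_j|\alpha_j|=\rho$, and $\det V$ is a point of $J$ nearest to $\eta$.
\end{lemma}
\begin{proof}
Since $\ip{Y}{VR}=\ip{M}{R}$, the identity maximizes $\ip{M}{\cdot}$ over $SU(n)$. So $M$ is orthogonal to the traceless skew-Hermitian matrices, which is the first claim. In particular $M$ is normal, and its eigenvalues $\sigma_je^{\ii\alpha_j}$, $\sigma_j>0$, all have imaginary part $t$. The $\alpha_j$ are therefore all nonnegative or all negative, and their sum $s$ satisfies $|s|=\sum_j|\alpha_j|$. From $\det V=\eta e^{-\ii s}\in J$ we get $|s|\geq\rho$.

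If $|s|>\rho$, there is $\mu\in(-1,1)$ with $\eta e^{-\ii\mu s}\in J$. Let $R$ be the unitary matrix with the eigenvectors of $M$ and the eigenvalues $e^{\ii(1-\mu)\alpha_j}$. Then $VR\in U_J(n)$ and
\[
\ip{Y}{VR}=\sum_j\sigma_j\cos(\mu\alpha_j)>\sum_j\sigma_j\cos\alpha_j=\ip{Y}{V},
\]
which is impossible. Hence $|s|=\rho$, and the last two claims follow.
\end{proof}

\begin{prop}\label{p-unique}
\begin{enumerate}
\item[(a)] If $\eta\notin\Mid(J)$, then $\ip{Y}{\cdot}$ has a unique maximizer over $U_J(n)$.
\item[(b)] If $n\geq3$, $e^{\ii\theta}\in\Mid(J)$ and $Y=e^{\ii\theta/n}I$, then it has exactly two, namely $e^{\ii(\theta\pm\rho)/n}I$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $V$ be a maximizer, and keep the notation of Lemma~\ref{l-max}.

(a) Here $\rho<\pi$, and only one point of $J$ is nearest to $\eta$. So all maximizers have the same determinant. Each is thus of the form $VR$ with $R\in SU(n)$ and $\ip{M}{I-R}=0$.

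If $t=0$, every $\alpha_j$ is $0$ or $\pi$. Since $\rho<\pi$, the matrix $M$ is positive definite, and $R=I$. If $t>0$, then $M=t(H+\ii I)$ with $a(H)=\rho<\pi$. Choose $s>0$ such that $a(H-sI)\leq\pi$. Lemma~\ref{l-det}, applied to $H-sI$ with $\psi=2\pi$, gives
\[
0=\ip{H+\ii I}{I-R}\geq s\ip{I}{I-R}=\tfrac s2\|I-R\|^2 ,
\]
so that $R=I$. If $t<0$, we argue in the same way with $M^*$ and $R^*$.

(b) Here $\rho>0$. The two matrices in the statement are distinct, lie in $U_J(n)$, and give the value $n\cos(\rho/n)$. The matrix $M$ is unitary, so $\sin\alpha_j=t$ for all $j$. If $t=0$, exactly one $\alpha_j$ equals $\pi$ and the others vanish. Then
\[
\ip{Y}{V}=n-2<n-\frac{\pi^2}{2n}\leq n\cos\frac{\rho}{n},
\]
a contradiction. Hence $t\neq0$, and no $\alpha_j$ vanishes. If two of the $\alpha_j$ were different, their absolute values would add up to $\pi$, and a third one would make $\rho>\pi$. So $M=e^{\pm\ii\rho/n}I$, as required.
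\end{proof}

\begin{theo}\label{th-main}
Let $n\geq3$, let $J,D\subset\T$ be nonempty with $J$ closed, and let $\zeta\in\T$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $m$ and all data of type $(\zeta,D)$, the problem
\[
\max_{X\in\conv U_J(n)}\ \min_{1\leq k\leq m}\ \ip{P_k-P_0}{X}+c_k-c_0
\]
has an optimal solution in $U_J(n)$.
\item[(ii)] The same holds for all data of type $(\zeta,D)$ with $m=2$ and scalar matrices $P_0,P_1,P_2$.
\item[(iii)] The phase condition~\eqref{e-phase} holds.
\end{enumerate}
In that case, for all data of type $(\zeta,D)$, exactly one optimal solution minimizes $\ip{P_0}{\cdot}$ among the optimal solutions, and it belongs to $U_J(n)$.
\end{theo}
\begin{proof}
We use the normalized form~\eqref{e-norm}, so that $\zeta=1$. Clearly (i) implies (ii).

Assume (iii). For $\epsilon>0$, let $X_\epsilon$ maximize $\phi+\epsilon\ip{I}{\cdot}$ over $\conv U_J(n)$. By the minimax theorem there are $\lambda_k\geq0$, of sum $1$, such that $X_\epsilon$ maximizes $\ip{Y}{\cdot}$ over $\conv U_J(n)$, where $Y=\epsilon I+\sum_k\lambda_k(I-R_k)$. By Lemma~\ref{l-phase} and (iii), $Y$ is invertible and $\det Y/|\det Y|\notin\Mid(J)$. By Proposition~\ref{p-unique}(a), $\ip{Y}{\cdot}$ has a single maximizer over $U_J(n)$, which is then also its only maximizer over the convex hull. Thus $X_\epsilon\in U_J(n)$. We have $\phi(X_\epsilon)\geq\hat\delta-2n\epsilon$, and letting $\epsilon\to0$ gives $\delta=\hat\delta$. This is (i).

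Assume next that (iii) fails, so that $e^{\ii\theta}\in\Mid(J)$ for some $\theta\in\Theta_n(D)$. Choose $\psi_\pm\in(0,2\pi]$ with $e^{\pm\ii\psi_\pm}\in D$ and
\[
\psi_+-n\pi<2\theta<n\pi-\psi_- .
\]
The matrices $R_1=e^{\ii\psi_+/n}I$ and $R_2=e^{-\ii\psi_-/n}I$ lie in $U_D(n)$. The nonzero scalars $I-R_1$ and $I-R_2$ have arguments $(\psi_+-n\pi)/(2n)$ and $(n\pi-\psi_-)/(2n)$. These belong to $(-\pi/2,\pi/2)$, and $\theta/n$ lies strictly between them. So $I-R_1$ and $I-R_2$ form a real basis of $\C I$, in which $Y=e^{\ii\theta/n}I$ has positive coordinates. Let $X_0$ be the midpoint of the two maximizers in Proposition~\ref{p-unique}(b), and take
\[
\phi(X)=\min_{k=1,2}\ip{I-R_k}{X-X_0}.
\]
Then $\hat\delta\geq\phi(X_0)=0$. Suppose that $\phi(V)\geq0$ for some $V\in U_J(n)$. Then $\ip{Y}{V-X_0}\geq0$. As $X_0$ maximizes $\ip{Y}{\cdot}$ over the convex hull, equality holds, $V$ is one of the two maximizers, and both numbers $\ip{I-R_k}{V-X_0}$ vanish. This is absurd, since $V-X_0$ is a nonzero element of $\C I$. Hence $\delta<0$, and (ii) fails.

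Finally, assume (i), and let $X$ be an optimal solution for which $\ip{I}{X}$ is largest. Apply (i) to the minimum of finitely many functions $\ip{I-R}{\cdot-X}$ with $R\in U_D(n)$. It shows that they are simultaneously nonnegative at some point of $U_J(n)$. By compactness, one matrix $V\in U_J(n)$ satisfies
\[
\ip{I-R}{V-X}\geq0\qquad\text{for all }R\in U_D(n).
\]
In particular $V$ is optimal, so $\ip{R}{V-X}\leq\ip{I}{V-X}\leq0$ for all $R\in U_D(n)$. The set $U_D(n)$ is stable under multiplication by the $n$th roots of unity, and these generate $\C$ as a convex cone. Therefore $\tr(R^*(V-X))=0$ for all $R\in U_D(n)$. Every unitary matrix is a scalar multiple of such an $R$, so $X=V\in U_J(n)$. The set of all such $X$ is convex and lies on the sphere $\|X\|^2=n$, hence is a single point.
\end{proof}

\begin{rem}
The case $J=D=\T$ is the theorem of~\cite{GQS}. There the proof of (i) needs only the invertibility of $Y$, and is valid for all $n\geq1$. For $n\geq3$ the interval $\Theta_n(\T)$ is longer than $2\pi$. So if nothing is assumed on the determinants of the data, $J=\T$ is the only case of exactness.
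\end{rem}

\begin{coro}\label{co-su}
Let the state space be $SU(n)$ with $n\geq2$, and let $|\tau|\leq\pi$. The relaxation is exact for all data with $\det(-P_0)=\dots=\det(-P_m)=e^{\ii\tau}$ if and only if
\[
|\tau|\leq(4-n)\pi/2 .
\]
In particular, it is exact for all data satisfying~\eqref{e-gate} if and only if $n\leq4$.
\end{coro}
\begin{proof}
For $n\geq3$, take $J=D=\{1\}$ in Theorem~\ref{th-main}. Then $d_\pm=2\pi$, and $\Theta_n(D)$ is the interval $|\theta|<(n-2)\pi/2$. Since $\Mid(J)=\{-1\}$, condition~\eqref{e-phase} reads $\pi-|\tau|\geq(n-2)\pi/2$.

For $n=2$ we must prove exactness for every $\tau$. The group $SU(2)$ is a sphere in its real linear span, and its elements have real traces. Write $P_k=-e^{\ii\tau/2}Q_k$ with $Q_k\in SU(2)$. On this span, $\ip{P_k-P_0}{X}=\cos(\tau/2)\ip{Q_0-Q_k}{X}$. These functions are all nondecreasing in the direction $Q_0$. An optimal point of the ball $\conv SU(2)$ can therefore be moved to the sphere without loss.
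\end{proof}

\section{SEMIDEFINITE REPRESENTATION FOR TWO QUBITS}\label{sec-sdp}

Corollary~\ref{co-su} is of practical use only if the convex hull has a tractable description. We obtain one by observing that, for $SU(4)$, the proof of Lemma~\ref{l-det} can be carried out with polynomials of degree two.

\begin{lemma}\label{l-K}
Let $Z\in\cK$, and let $H$ be a real diagonal matrix with $a(H)<\pi$. Then $\ip{H+\ii I}{I-Z}\geq0$.
\end{lemma}
\begin{proof}
Let $Z=L(X)$, where $L$ satisfies~\eqref{e-sdp}. Then $L(|p|^2)\geq0$ for every complex affine function $p$ of $x$. Put
\[
w=L(X_{11}X_{22}-X_{12}X_{21}),\qquad
G=\begin{pmatrix}X_{11}&X_{12}\\1&0\\\bar X_{22}&-\bar X_{21}\end{pmatrix}.
\]
The matrix $L(GG^*)$ is positive semidefinite and agrees with $E(Z_{11},Z_{22},w)$ off the diagonal. Its diagonal entries are at most $1$, because $L(XX^*)=I$. Hence $E(Z_{11},Z_{22},w)\succeq0$, and in particular $|w|\leq1$. The last equation of~\eqref{e-sdp} gives $L(X_{33}X_{44}-X_{34}X_{43})=\bar w$, so in the same way $E(Z_{33},Z_{44},\bar w)\succeq0$.

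Write $H=\diag(\cot\alpha_j)$, $\alpha=\alpha_1+\alpha_2$ and $\beta=\alpha_3+\alpha_4$, so that $\alpha+\beta<\pi$. Identity~\eqref{e-sumF} holds for any matrix in place of $R$. With Lemma~\ref{l-triangle} it gives
\[
\ip{H+\ii I}{I-Z}\geq F_\alpha(w)+F_\beta(\bar w)=(\cot\alpha+\cot\beta)(1-\Real w)\geq0 .\qedhere
\]
\end{proof}

\begin{theo}\label{th-sdp}
We have $\conv SU(4)=\cK$. Consequently, for every $m$, all $P_0,\dots,P_m\in SU(4)$ and all real $c_0,\dots,c_m$, the value of the semidefinite program~\eqref{e-prog} is $\max_{SU(4)}\phi$. Among its optimal matrices $Z$, the one that minimizes $\ip{P_0}{Z}$ lies in $SU(4)$.
\end{theo}
\begin{proof}
Evaluation at a point of $SU(4)$ satisfies~\eqref{e-sdp}, so $\conv SU(4)\subset\cK$. The set $\cK$ is invariant under entrywise conjugation and under $Z\mapsto V_1ZV_2$ for $V_1,V_2\in SU(4)$. To see this, make the corresponding substitution in $L$, and note that the $6\times6$ matrices $W$ with $W=S\overline WS$ are closed under multiplication.

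By separation and continuity, it remains to show that $\ip{Y}{Z}\leq\max_{SU(4)}\ip{Y}{\cdot}$ for all $Z\in\cK$ whenever $\det Y\notin\R$. Let $V\in SU(4)$ attain the maximum, and apply Lemma~\ref{l-max} with $J=\{1\}$. Since $\det Y$ is not real, $t\neq0$ and $\rho<\pi$. By the invariances above and a positive scaling of $Y$, we may assume that $V=I$ and $Y=H+\ii I$, where $H$ is real diagonal and $a(H)=\rho$. The required inequality is then Lemma~\ref{l-K}.

The other assertions follow from Theorem~\ref{th-main} and Corollary~\ref{co-su}.
\end{proof}

\begin{rem}
A convex combination of unitary matrices has last diagonal entry $1$ only if each of its terms does. Hence $Z\in\conv SU(3)$ if and only if $Z\oplus1\in\cK$. Under~\eqref{e-gate}, the importance metric on $SU(3)$ is therefore also the value of a semidefinite program.
\end{rem}

\section{HIGHER DIMENSIONS}\label{sec-high}

In this section the state space is $SU(n)$, with $n\geq2$.

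\subsection{The error of the relaxations}
For $0\leq x\leq\pi$ let $h(x)=1-\cos x+2\sin(x/2)$, and define
\[
\gamma_r:=r\,h(\pi/r)=2r\sin\frac{\pi}{2r}\Big(1+\sin\frac{\pi}{2r}\Big),\qquad\Gamma_n:=\min_{1\leq r\leq n}\gamma_r .
\]
We have $h(0)=0$, $h'(0)=1$, and $h''>0$ on $[0,\pi/3]$. So $\gamma_r$ decreases to $\pi$ for $r\geq3$. Also $\gamma_1=4$, $\gamma_2=2+2\sqrt2$, $\gamma_5=4.04\ldots$ and $\gamma_6=3.90\ldots$. Hence $\Gamma_n=4$ for $n\leq5$, and $\Gamma_n=\gamma_n=\pi+O(1/n)$ for $n\geq6$.

\begin{lemma}\label{l-round}
For all $U\in U(n)$ and $z\in\T$ there is $V\in U(n)$ with $\det V=z$ and
\[
\ell(V):=\ip{I}{U-V}+\|U-V\|_1\leq\Gamma_n .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be an orthogonal projection of rank $r$, where $1\leq r\leq n$. Choose $s,t\geq0$ with $s+t=\pi/r$ and $e^{2\ii rs}\det U=z$. Both matrices
\[
V_+=U\big(I+(e^{2\ii s}-1)\Pi\big),\qquad V_-=U\big(I+(e^{-2\ii t}-1)\Pi\big)
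\]
are unitary with determinant $z$. Writing $\tr(U\Pi)=r\kappa e^{\ii\chi}$ with $0\leq\kappa\leq1$, we find
\[
\ell(V_+)=2r\sin s\,\big(1+\kappa\sin(s+\chi)\big),\qquad \ell(V_-)=2r\sin t\,\big(1+\kappa\sin(t-\chi)\big).
\]
Let $\sigma=\sin\frac{s+t}{2}=\sin\frac{\pi}{2r}$. Then $\sin s\sin t\leq\sigma^2$. The two factors in parentheses are nonnegative, and their mean is $1+\kappa\sigma\cos(\chi+\frac{s-t}{2})\leq1+\sigma$. Thus $\ell(V_+)\ell(V_-)\leq\gamma_r^2$, and one of the two numbers is at most $\gamma_r$. It remains to choose the best $r$.
\end{proof}

\begin{lemma}\label{l-lower}
If $W\in U(n)$ and $\det W=-1$, then $\ip{I}{I-W}+\|I-W\|_1\geq\Gamma_n$.
\end{lemma}
\begin{proof}
Let $e^{\ii\theta_j}$, $|\theta_j|\leq\pi$, be the eigenvalues of $W$. The left-hand side is $\sum_jh(|\theta_j|)$, and $\sum_j|\theta_j|\geq\pi$. Since $h$ is increasing, it suffices to minimize $\sum_jh(x_j)$ over the simplex $x_j\geq0$, $\sum_jx_j=\pi$. For two coordinates $x,y$ with a fixed sum $s\in(0,\pi]$,
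\[
h(x)+h(y)=2-2(2c^2-1)\cos\frac s2+4c\sin\frac s4,\qquad c:=\cos\frac{y-x}{4}\in\Big[\cos\frac s4,\,1\Big].
\]
This is a nonconstant concave function of $c$, so it is minimal only at endpoints of the interval. There either $x=y$ or $xy=0$. At a minimizer on the simplex the nonzero coordinates are therefore equal, and the minimum is one of $\gamma_1,\dots,\gamma_n$.
\end{proof}

\begin{theo}\label{th-gap}
\begin{enumerate}
\item[(a)] The supremum of $\bar\delta-\delta$ over all $m$ and all data equals $\Gamma_n$.
\item[(b)] For $n\geq5$, the supremum of $\hat\delta-\delta$ over all $m$ and all data satisfying~\eqref{e-gate} lies between
\[
\Big(\cos\frac\pi n-\sin\frac\pi n\Big)\Gamma_n-\frac{\pi^2}{n}\qquad\text{and}\qquad\Gamma_n .
\]
\end{enumerate}
Both suprema are $\pi+O(1/n)$.
\end{theo}
\begin{proof}
We use the normalized form, in which the state space is $U_{\{\bar\zeta\}}(n)$.

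(a) By the theorem of~\cite{GQS}, $\bar\delta=\phi(U)$ for some $U\in U(n)$. Take $V$ from Lemma~\ref{l-round} with $z=\bar\zeta$. Then
\[
\bar\delta-\delta\leq\phi(U)-\phi(V)\leq\max_k\ip{I-R_k}{U-V}\leq\ell(V)\leq\Gamma_n .
\]
Conversely, take $\zeta=-1$ and $\phi(X)=\min_k\ip{I-R_k}{X-I}$, so that $\bar\delta\geq\phi(I)=0$. Let $\{R_k\}$ run through finer and finer finite nets of $U(n)$. Then $\phi(W)$ converges, uniformly on $U(n)$, to $-\ip{I}{I-W}-\|I-W\|_1$. By Lemma~\ref{l-lower}, $\limsup\delta\leq-\Gamma_n$.

(b) The upper bound follows from (a). Put $c=\cos(\pi/n)$ and $s=\sin(\pi/n)$, so that $c>s$. The matrix $X_0=ce^{\ii\pi/n}I$ is the midpoint of $I$ and $e^{2\ii\pi/n}I$, and so lies in $\conv SU(n)$. Take $\zeta=1$ and $\phi(X)=\min_k\ip{I-R_k}{X-X_0}$, where $\{R_k\}$ is a finite net of $SU(n)$. Then $\hat\delta\geq0$.

Every $V\in SU(n)$ is of the form $e^{\ii\pi/n}W$ with $\det W=-1$. We have
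\[
V-X_0=Z+(1-c)e^{\ii\pi/n}I,\qquad Z:=e^{\ii\pi/n}(W-I).
\]
Multiplying a unitary polar factor of $Z$ by a phase of angle at most $\pi/n$, we get $R\in SU(n)$ with $\ip{R}{Z}\geq c\|I-W\|_1$. Moreover $\ip{I}{Z}\leq-c\ip{I}{I-W}+s\|I-W\|_1$. By Lemma~\ref{l-lower},
\[
\ip{I-R}{V-X_0}\leq-c\ip{I}{I-W}-(c-s)\|I-W\|_1+2n(1-c)\leq-(c-s)\Gamma_n+\frac{\pi^2}{n}.
\]
Refining the net as in (a) gives the lower bound.
\end{proof}

Every convex set containing $SU(n)$ contains its convex hull. So none of them improves on the ball $B(n)$, in the worst case, by more than $O(1/n)$.

\subsection{Complexity}
One may still ask for an efficient exact method of another kind. Linear programming over Stiefel manifolds is NP-hard in general~\cite{LLT}, but the constraints here are so special that the problem on $U(n)$ is a semidefinite program. We show that the determinant alone makes it hard.

\begin{theo}\label{th-np}
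It is NP-hard to decide whether $\delta\geq0$, given $n$, rational numbers $c_k$, and matrices $P_k\in SU(n)$ with entries in $\mathbb{Q}[\ii]$. This remains true when $n$ is a power of two and $m=O(n)$.
\end{theo}
\begin{proof}
We reduce from \textsc{Partition}, which is NP-complete~\cite{GJ}: given nonnegative integers $a_1,\dots,a_N$, not all zero, decide whether $\sum_j\pm a_j=0$ for some choice of signs. After appending zeros, we may assume that $n=N+4\geq8$ is a power of two. Take $P_0=-I$. By~\eqref{e-norm}, it is enough to construct $O(n)$ inequalities $\ip{I-R}{X}\geq b$, with $R\in SU(n)$, which have a common solution $X\in SU(n)$ exactly when the answer is positive.

First let $p=(3+4\ii)/5$ and $q=(4+3\ii)/5$. Then $pq=\ii$, $1-p^2=\frac85(-\ii p)$ and $1-q^2=\frac65(-\ii q)$. Take $R=\diag(p^2,p^2,q^2,q^2)\oplus I_N$ and $b=28/5$. For $X\in SU(n)$, this inequality holds if and only if
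\[
X=-\ii\diag(p,p,q,q)\oplus W,\qquad W\in U(N).
\]
The first block has determinant $-1$, so $\det W=-1$.

Next take $R=I_4\oplus(\pm\ii I_N)$ and $b=N-2$. These matrices have determinant $1$, as $4$ divides $N$. Let $e^{\ii\theta_j}$, $\theta_j\in(-\pi,\pi]$, be the eigenvalues of $W$. The two inequalities say that $s+t\leq2$, where $s=\sum_j(1-\cos\theta_j)$ and $t=|\sum_j\sin\theta_j|$. Now
\[
\theta-\sin\theta<\tfrac\pi2(1-\cos\theta)\qquad(0<\theta<\pi),
\]
because the difference vanishes at $0$ and $\pi$, and its derivative $(\frac\pi2-\tan\frac\theta2)\sin\theta$ is first positive and then negative. Consequently
\[
\pi\leq\Big|\sum_j\theta_j\Big|\leq t+\sum_j|\theta_j-\sin\theta_j|\leq t+\frac\pi2s\leq\pi .
\]
Equality throughout forces $\theta_j\in\{0,\pi\}$ for all $j$, and $s=2$. Thus $W=I_N-2vv^*$ for a unit vector $v\in\C^N$. Conversely, every such $W$ has determinant $-1$ and satisfies both inequalities.

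Finally, for a nonzero $u\in\mathbb{Z}[\ii]^N$, take $R=\diag(-1,1,1,1)\oplus(I_N-2uu^*/u^*u)\in SU(n)$. Then
\[
\ip{I-R}{X}=\frac{18}{5}-\frac{4|u^*v|^2}{u^*u},
\]
so we can impose any rational upper bound on $|u^*v|^2$. We impose
\[
|v_j|^2\leq\frac1N\quad(1\leq j\leq N),\qquad|v_1\pm\ii v_j|^2\leq\frac2N\quad(2\leq j\leq N),\qquad\Big|\sum_ja_jv_j\Big|^2\leq0 .
\]
For a unit vector, the first family says that $|v_j|^2=1/N$ for all $j$. The second then says that $v_j=\pm v_1$, and the last that these signs solve the instance. All the data have polynomial size.
\end{proof}

\section{EXAMPLES}\label{sec-ex}

\begin{example}[Two qubits]\label{ex-4}
On $SU(4)$, take $m=1$, $P_0=-I$, $P_1=-\ii I$ and $c_1-c_0=-5$. These data satisfy~\eqref{e-gate}, and $\phi(X)=\sqrt2\,\ip{e^{-\ii\pi/4}I}{X}-5$. By Proposition~\ref{p-unique}(b), the maximizers over $SU(4)$ are $I$ and $-\ii I$. Hence
\[
\delta=\hat\delta=-1,\qquad\bar\delta=4\sqrt2-5>0 .
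\]
Program~\eqref{e-prog} certifies that $\omega_0$ is redundant, whereas the relaxation to $B(4)$ does not. The optimal matrices of~\eqref{e-prog} fill the segment from $I$ to $-\ii I$, so a selection rule is needed to obtain a point of the group. The rule of Theorem~\ref{th-sdp} returns $I$.
\end{example}

\begin{example}[Three qubits]
On $SU(8)$, take $P_0=-I$, $P_1=\ii I$, $P_2=I$, with $c_0=0$, $c_1=-4-4\sqrt2$ and $c_2=-8-4\sqrt2$. Again~\eqref{e-gate} holds, and
\[
\phi(X)=\min\big\{\ip{(1+\ii)I}{X-X_0},\ \ip{2I}{X-X_0}\big\},\qquad X_0=\tfrac12(1+e^{\ii\pi/4})I .
\]
The number $e^{\ii\pi/8}$ is a positive combination of $1+\ii$ and $2$, and $X_0$ is the midpoint of the two maximizers of $\ip{e^{\ii\pi/8}I}{\cdot}$ over $SU(8)$. As in the proof of Theorem~\ref{th-main}, we get $\delta<0=\hat\delta$. Three basis functions thus suffice for the relaxation to be inexact.
\end{example}

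\end{document}
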